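\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\RP}{\mathbb{R}\mathrm{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\bnabla}{\bar{\nabla}}
\newcommand{\bRic}{\overline{\mathrm{Ric}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
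\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Isometries of unit tangent bundles]{Isometries of unit tangent bundles of closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a closed Riemannian manifold $M$ of dimension $n\geq 3$, $n\neq 4,6,8$, is determined up to isometry by the Sasaki metric of its unit tangent bundle, and we find all isometries between two such bundles. An isometry that does not preserve the fibers exists exactly when $M$ is locally a compact rank one symmetric space with minimal sectional curvature $1$. It is then a time-$t$ map of the geodesic flow followed by a fiber-preserving isometry. In dimensions $4$, $6$ and $8$ we obtain the same conclusions if $M$ has no free isometric involution, or is aspherical, or is one of these rank one spaces. In dimensions $4$ and $8$ it also suffices that $\chi(M)\neq0$. The main tool is a sharp lower bound for the Hodge Laplacian on coclosed one-forms that are odd under the antipodal map of the fibers.
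\end{abstract}
\maketitle

\section{Introduction}
A Riemannian metric on $M$ gives rise to natural metrics on the tangent bundle, among them the Sasaki and the Cheeger--Gromoll metrics. Nguyen \cite{Nguyen} computes a family of these metrics, with their connections, from the geometry of $M$. On a tangent sphere bundle, each member of that family restricts to a rescaled Sasaki metric. This article is about the inverse problem. If we are given the unit tangent bundle $T_1M$ as an abstract Riemannian manifold, without its projection, can we recover $M$?

The obvious plan is to show that the fibers are determined by the metric. This is false for the unit sphere, whose geodesic flow $\psi_t$ consists of isometries. It is also false for the complex, quaternionic and octonionic projective spaces with curvature in $[1,4]$. Their geodesic flow is not isometric, but the single map $\psi_{\pi/2}$ is an isometry, and it carries the fibers to the unit normal bundles of hyperplanes. Thus the problem cannot be settled by computing Killing fields.

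Our main result, Theorem~\ref{theo:main}, says that these are the only such examples among closed manifolds of dimension $n\geq3$, $n\neq4,6,8$. For these manifolds every isometry $\Phi:T_1M\to T_1M'$ has the form
$$\Phi=df\circ L\circ\psi_t,$$
where $f:M\to M'$ is an isometry, $L$ is a parallel field of orthogonal operators on $M$, and $t=0$ unless $M$ is locally one of the spaces above. In particular $M$ and $M'$ are isometric. We also obtain the full isometry group of $T_1M$, and a characterization of the compact rank one symmetric spaces that involves no assumption on curvature. In dimensions $4$, $6$ and $8$ the theorem holds outside the class of Definition~\ref{def:exc}, which we are unable to treat. For example, it holds for all closed aspherical manifolds of dimension at least three, and for all closed four-manifolds with finite fundamental group.

We first recover the canonical one-form $\theta$ from the metric. It is a coclosed eigenform of the Hodge Laplacian with eigenvalue $n-1$, which is also the first positive eigenvalue of a fiber. We show that $n-1$ is the bottom of the spectrum on coclosed forms that are odd under $u\mapsto-u$. From the equality case, the canonical form of a second unit tangent bundle structure either equals $\theta$ up to a parallel operator, or is even (Theorem~\ref{theo:forms}).

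If the two canonical forms agree, the two vertical distributions are Lagrangian in the same contact distribution. We show that the angles between them are constant, and this determines the curvature tensor of $M$ unless the distributions coincide (Theorem~\ref{theo:contact}). If each form is even for the other structure, we obtain an identity between vector bundles on $\RP^{n-1}$. By a theorem of Adams it can hold only for $n=4,6,8$.

\section{Related works}
The metric was introduced by Sasaki \cite{Sasaki}. Its connection and curvature can be found in \cite{GudKap,Blair}. Tanno \cite{Tanno} showed that the geodesic spray of $T_1M$ is a Killing field exactly when $M$ has constant curvature $1$. Konno and Tanno \cite{KonnoTanno} showed that all Killing fields preserve the fibers when $M$ has constant curvature different from $1$, and fiber-preserving Killing fields are studied in \cite{Konno}. These works concern infinitesimal isometries, and we do not use them.

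The closest earlier result known to us is for frame bundles. Answering a question of Farb, van Limbeek \cite{vanLimbeek} proved that closed oriented manifolds with isometric orthonormal frame bundles are isometric, except possibly in dimensions $3$, $4$ and $8$. His proof uses the isometric action of the structure group and the Killing fields found by Takagi and Yawata \cite{TakagiYawata}. A unit tangent bundle has no such action, and our method is different.

Lemma~\ref{lem:compatible} is classical in contact metric geometry \cite{Blair}. Lemma~\ref{lem:flow} is elementary, and we do not claim it as new. The first step in the proof of Lemma~\ref{lem:even} is modeled on the duality principle for Osserman manifolds \cite{Rakic}.

\section{Notations}
The manifolds $M$ and $M'$ are smooth and connected, of dimension $n\geq3$. We use $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, opposite in sign to \cite{Nguyen}, and $R(X,Y,Z,W)=\ip{R(X,Y)Z}{W}$. The Jacobi operator of a unit vector $u$ is $R_uX=R(X,u)u$. We write $X^\perp=X-\ip{X}{u}u$ and $\hat R_uX=R_uX-X^\perp$. Vectors and one-forms are identified by the metric, and tensors are extended complex multilinearly.

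Let $N=T_1M$, with projection $\pi$. Using $d\pi$ and the connection map, a tangent vector at $(x,u)\in N$ is a pair $E=(X,W)$ with $X\in T_xM$ and $W\in u^\perp$. The Sasaki metric is $|E|^2=|X|^2+|W|^2$. Its connection, curvature and Ricci tensor are $\bnabla$, $\bar R$ and $\bRic$. The horizontal and vertical distributions are $\cH$ and $\cV$, and $P$ is the orthogonal projection to $\cV$. If $F(x,u)$ is a tensor at $x$ depending on $u$, then $\partial_WF$ is its derivative along the fiber, $\nabla_XF$ is its covariant derivative with $u$ kept parallel, and $\nabla_E=\nabla_X+\partial_W$.

The geodesic flow $\psi_t$ is generated by $\xi=(u,0)$. It preserves the canonical form $\theta(X,W)=\ip{u}{X}$. The antipodal map $\sigma(x,u)=(x,-u)$ is an isometry, with $d\sigma(X,W)=(X,-W)$. A form $\beta$ is \emph{even} if $\sigma^*\beta=\beta$ and \emph{odd} if $\sigma^*\beta=-\beta$. A parallel field $L$ of orthogonal operators on $M$ defines an isometry $(x,u)\mapsto(x,Lu)$, also denoted by $L$.

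When an isometry $\Phi:T_1M\to T_1M'$ is given, we use it to identify the two bundles. Primed symbols such as $\theta',\sigma',\cV',P'$ denote the objects on $N$ that come from $M'$.

\section{The Sasaki metric and the geodesic flow}
\subsection{Connection and curvature}
We recall the standard formulas \cite{GudKap,Blair,ONeill}. For $E=(X,W)$ and a vector field $(Y,U)$,
\begin{equation}\label{eq:LC}
\begin{gathered}
\bnabla_E(Y,U)=\bigl(\nabla_EY+\tfrac12R(u,W)Y,\ (\nabla_EU)^\perp\bigr)+\rA_E(Y,U),\\
\rA_E(Y,U)=\tfrac12\bigl(R(u,U)X,\ -R(X,Y)u\bigr).
\end{gathered}
\end{equation}
Here $\rA$ is the O'Neill tensor of $\pi$, and $\bnabla_EP=[\rA_E,P]$. The fibers are totally geodesic unit spheres. The velocity $(X,W)$ of a geodesic satisfies
\begin{equation}\label{eq:geod}
\nabla_{d/dt}X=-R(u,W)X,\qquad \nabla_{d/dt}W=-|W|^2u,
\end{equation}
so its vertical part has constant length. For a unit vertical vector $E=(0,w)$, set $T=R(u,w)$. Then
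\begin{equation}\label{eq:mixed}
\bar R((X,0),E)E=(-\tfrac14T^2X,0),\qquad \bRic(E,E)=n-2-\tfrac14\Tr T^2\geq n-2.
\end{equation}
If $M$ is locally symmetric, then $\bRic(\cH,\cV)=0$.

\begin{lemma}\label{lem:complex}
We have $d\theta(E_1,E_2)=\ip{\phi E_1}{E_2}$, where $\phi(X,W)=(W,-X^\perp)$. For vectors $E_j=(X_j,W_j)$ orthogonal to $\xi$, set $\zeta_j=X_j+iW_j$. Then
\begin{gather}
\ip{\bnabla_{E_1}\xi}{E_2}+\ip{\bnabla_{E_2}\xi}{E_1}=-\im\ip{\hat R_u\zeta_1}{\zeta_2},\label{eq:bilinear}\\
2(\bnabla_{E_0}d\theta)(E_1,E_2)=-\re R(u,\zeta_0,\zeta_1,\zeta_2).\label{eq:trilinear}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:LC}, $\bnabla_E\xi=(W-\frac12R_uW,-\frac12R_uX)$. The skew and symmetric parts give $d\theta$ and \eqref{eq:bilinear}. On vectors orthogonal to $\xi$, only the curvature terms of \eqref{eq:LC} contribute to $\bnabla d\theta$. So the left-hand side of \eqref{eq:trilinear} is
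$$R(X_0,X_1,u,X_2)+R(u,W_0,X_1,W_2)+R(u,W_1,X_0,W_2)$$
minus the same expression with $1$ and $2$ exchanged. By the Bianchi identity this equals
\begin{multline*}
-R(u,X_0,X_1,X_2)+R(u,X_0,W_1,W_2)\\
+R(u,W_0,X_1,W_2)+R(u,W_0,W_1,X_2),
\end{multline*}
which is the right-hand side.
\end{proof}

\subsection{Examples of isometries}
\begin{lemma}\label{lem:fiber}
The fiber-preserving isometries $\Phi:T_1M\to T_1M'$ are the maps $df\circ L$, with $f:M\to M'$ an isometry and $L$ parallel and orthogonal. If moreover $\theta'=\theta$, then $L=1$.
\end{lemma}
\begin{proof}
Both projections are Riemannian submersions, so $\Phi$ covers an isometry $f$. The map $df^{-1}\circ\Phi$ acts on the fiber over $x$ by an orthogonal operator $L_x$. It preserves horizontal curves, so $L$ is parallel. The converse is clear. Finally, $\theta'(X,W)=\ip{Lu}{X}$.
\end{proof}

\begin{definition}
We call $M$ a \emph{normalized rank one space} if it has constant curvature $1$, or is locally isometric to $\mathbb{C}\mathrm{P}^m$, $\mathbb{H}\mathrm{P}^m$ ($m\geq2$) or $\mathbb{O}\mathrm{P}^2$ with sectional curvature in $[1,4]$. We then set $\LL(u)=\R u\oplus\ker(R_u-4)$, the real, complex, quaternionic or octonionic line through $u$.
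\end{definition}

\begin{lemma}\label{lem:flow}
If $M$ is a complete normalized rank one space, then $\psi_{\pm\pi/2}$ are isometries, and
\begin{equation}\label{eq:flip}
d\psi_{\pm\pi/2}\cV=\{(X,W):X\in\LL(u)^\perp,\ W\in\LL(u)\cap u^\perp\}.
\end{equation}
If the curvature is constant, every $\psi_t$ is an isometry, and $d\psi_t\cV$ consists of the vectors $(\sin t\,e,\cos t\,e)$ with $e\perp u$.
\end{lemma}
\begin{proof}
The differential $d\psi_t$ preserves $\xi$ and sends $(J(0),\dot J(0))$ to $(J(t),\dot J(t))$ for each normal Jacobi field $J$. In a parallel frame, it is a rotation by $t$ on the part where $R_u=1$. On the part where $R_u=4$, it equals $-1$ at $t=\pm\pi/2$.
\end{proof}

\section{Recovering the canonical form}
\subsection{Compatible one-forms}
\begin{definition}
A one-form $\vartheta$ on $N$ is \emph{compatible} if $|\vartheta|=1$ and the operator defined by $d\vartheta(E_1,E_2)=\ip{\phi_\vartheta E_1}{E_2}$ satisfies $\phi_\vartheta^2=-1+\vartheta\otimes\vartheta$.
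\end{definition}
Up to normalization, this is a contact metric structure. The notion depends only on the metric of $N$. By Lemma~\ref{lem:complex}, both $\theta$ and $\theta'$ are compatible.

\begin{lemma}\label{lem:compatible}
A compatible form satisfies
$$\delta\vartheta=0,\qquad\delta d\vartheta=(n-1)\vartheta,\qquad\bRic(\vartheta,\vartheta)\leq\tfrac12(n-1).$$
\end{lemma}
\begin{proof}
Orient $N$ by $\vartheta\wedge(d\vartheta)^{n-1}$. In an adapted orthonormal frame we find
$$*\vartheta=\frac{(d\vartheta)^{n-1}}{(n-1)!},\qquad *d\vartheta=\frac{\vartheta\wedge(d\vartheta)^{n-2}}{(n-2)!}.$$
Applying $d$ gives the two equalities. Since $|\vartheta|=1$ and $\phi_\vartheta\vartheta=0$, we have $\bnabla_\vartheta\vartheta=0$. Write $2\bnabla\vartheta=\phi_\vartheta+h$ with $h$ symmetric. As $\vartheta$ is divergence-free, the trace of the Riccati equation gives
$$\bRic(\vartheta,\vartheta)=-\Tr(\bnabla\vartheta)^2=\tfrac14(2n-2-\Tr h^2).\qedhere$$
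\end{proof}

\subsection{The spectrum on odd forms}
\begin{proposition}\label{prop:spectrum}
Let $M$ be closed and let $\beta$ be an odd coclosed one-form on $N$. Then
$$\int_N|d\beta|^2\geq(n-1)\int_N|\beta|^2.$$
If equality holds, then $\beta(X,W)=\ip{Lu}{X}$ for an operator field $L$ on $M$, and its adjoint $\Lambda=L^{\mathsf T}$ satisfies
\begin{equation}\label{eq:harmonic}
(\nabla_X\Lambda)Y=(\nabla_Y\Lambda)X,\qquad\sum_i(\nabla_{e_i}\Lambda)e_i=0,
\end{equation}
where $e_i$ is an orthonormal basis.
\end{proposition}
\begin{proof}
Apply the Hodge decomposition on each fiber. We get a smooth function $\eta$ on $N$, with mean zero on the fibers, such that $\tilde\beta=\beta-d\eta$ restricts to a coclosed form on each fiber. By uniqueness $\eta$ is odd, hence so is $\tilde\beta$. Since $\delta\beta=0$,
\begin{equation}\label{eq:gauge}
\int_N|\tilde\beta|^2=\int_N|\beta|^2+\int_N|d\eta|^2.
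\end{equation}
Write $\tilde\beta(X,W)=\ip{Y}{X}+\alpha(W)$. We estimate the vertical and the mixed components of $d\beta=d\tilde\beta$ on a fiber $S$.

The vertical component is $d_S\alpha$. The eigenvalues on coclosed one-forms of $S^{n-1}$ are $(k+1)(k+n-3)$, $k\geq1$, and $k=1$ gives the Killing forms \cite{IkedaTaniguchi}. These are even, so
$$\int_S|d_S\alpha|^2\geq3(n-1)\int_S|\alpha|^2.$$

The mixed component is
\begin{equation}\label{eq:dmixed}
d\tilde\beta((0,W),(X,0))=\ip{\partial_WY}{X}-(\nabla_X\alpha)(W).
\end{equation}
Fix $X\in T_xM$. The first term is an exact form on $S$. The second is coclosed, because parallel transport maps fibers isometrically. So the two terms are orthogonal in $L^2(S)$. Also $Y(-u)=-Y(u)$, so $Y$ has mean zero. Hence the squared norm of the mixed component has integral at least
$$\int_S|\partial Y|^2\geq(n-1)\int_S|Y|^2,$$
and equality in the last step requires $Y$ to be linear in $u$.

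Adding the two estimates and using \eqref{eq:gauge} proves the inequality. If equality holds, then $d\eta=0$, $\alpha=0$, $Y=Lu$, and the horizontal component of $d\beta$ vanishes. The last condition is the first equation of \eqref{eq:harmonic}. The second equation is $\delta\beta=0$.
\end{proof}

\begin{theorem}\label{theo:forms}
Let $M$ be closed, of dimension $n\geq3$. A compatible form $\vartheta$ on $T_1M$ is either even, or equal to $L^*\theta$ for a parallel orthogonal $L$.
\end{theorem}
\begin{proof}
Write $\vartheta=\vartheta_++\vartheta_-$ with $\vartheta_+$ even and $\vartheta_-$ odd. By Lemma~\ref{lem:compatible}, $\vartheta_-$ gives equality in Proposition~\ref{prop:spectrum}. Thus $\vartheta_-(X,W)=\ip{Lu}{X}$, and \eqref{eq:harmonic} holds.

Set $\mathbf n=(0,u)$, so that $T_{(x,u)}N\oplus\R\mathbf n=T_xM\oplus T_xM$. For a one-form $\beta$, let $\cJ_\beta$ be the skew operator on this space corresponding to the two-form $d\beta+\mathbf n\wedge\beta$. Then $\cJ_\beta\mathbf n=\beta$, and $\beta$ is compatible if and only if $\cJ_\beta^2=-1$. Write $\cJ_\pm$ for the operators of $\vartheta_\pm$. By \eqref{eq:harmonic} and \eqref{eq:dmixed}, $\cJ_-(X,W)=(LW,-L^{\mathsf T}X)$. Both $\vartheta$ and $\sigma^*\vartheta=\vartheta_+-\vartheta_-$ are compatible, so
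\begin{equation}\label{eq:anticommute}
\cJ_+\cJ_-=-\cJ_-\cJ_+,\qquad\cJ_+^2+\cJ_-^2=-1.
\end{equation}
In particular, $\cJ_+$ commutes with $-\cJ_-^2=\diag(LL^{\mathsf T},L^{\mathsf T}L)$.

\emph{Step 1: $L^{\mathsf T}L$ is scalar at each point.} Let $U\subset M$ be the open set where it is not, and let $x\in U$. Split $T_xM=T_1\oplus T_2$ into two nonzero sums of eigenspaces of $L^{\mathsf T}L$. Let $\alpha$ be the restriction of $\vartheta_+$ to the fiber over $x$, pulled back to $T_xM\setminus\{0\}$ by radial projection. The coefficients of $\Omega=d(|u|\alpha)$ are homogeneous of degree $-1$, and on the unit sphere $\Omega$ is the lower diagonal block of $\cJ_+$. Hence $\Omega=\Omega_1+\Omega_2$ with $\Omega_j$ valued in $\bigwedge^2T_j^*$.

As $d\Omega=0$, the derivatives of $\Omega_1$ in the directions of $T_2$ vanish. For nonzero $u_j\in T_j$, the value $\Omega_1(u_1+tu_2)$ is therefore independent of $t$, and it tends to zero as $t\to\infty$. So $\Omega_1=0$, and likewise $\Omega_2=0$. Contracting $\Omega$ with $u$ gives $\alpha=0$.

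Thus over $U$ we have $\vartheta(X,W)=\ip{Y}{X}$ with $|Y|=1$, and $\cJ_\vartheta(0,W)=(\partial_WY,0)$ for $W\perp u$. Since $\cJ_\vartheta$ is orthogonal, $u\mapsto Y(u)$ is a local isometry of the unit sphere, hence an orthogonal linear map. Then $\vartheta$ is odd and $L$ is orthogonal over $U$. So $U$ is empty.

\emph{Step 2: $L$ is parallel.} Write $\ip{\Lambda X}{\Lambda Y}=\ell^2\ip{X}{Y}$ with $\ell\geq0$. Taking the divergence and using \eqref{eq:harmonic},
$$X(\ell^2)=\sum_i\ip{\Lambda e_i}{(\nabla_X\Lambda)e_i}=\tfrac n2X(\ell^2).$$
So $\ell$ is constant. If $\ell=0$, then $\vartheta$ is even and we are done. Suppose $\ell>0$. The tensor $\ip{(\nabla_X\Lambda)Y}{\Lambda Z}$ is symmetric in $X,Y$ and skew in $Y,Z$. Hence it vanishes, and $L$ is parallel.

\emph{Step 3: $\ell=1$.} By \eqref{eq:anticommute}, $\cJ_+^2=-(1-\ell^2)$. Thus $\ell\leq1$, and $\ell=1$ gives $\vartheta=L^*\theta$. Suppose $0<\ell<1$. Then $\vartheta_+/\sqrt{1-\ell^2}$ is compatible. Multiples of $\cJ_\pm$ are anticommuting complex structures on a space of dimension $2n$. So $n$ is even, and $n\geq4$. Moreover
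$$\ip{\vartheta_+}{\vartheta_-}=\ip{\cJ_+\mathbf n}{\cJ_-\mathbf n}=0.$$

Let $Y_+$ be the horizontal part of $\vartheta_+$. On a fiber, $Z=L^{\mathsf T}Y_+$ satisfies $Z(u)\perp u$ and $Z(-u)=Z(u)$. If $Z$ had no zero, the self-map $Z/|Z|$ of the sphere would be homotopic to the identity by the first property, and of even degree by the second. So $\vartheta_+$ is vertical at some point. There \eqref{eq:mixed} and Lemma~\ref{lem:compatible} give $n-2\leq\frac12(n-1)$, contradicting $n\geq4$.
\end{proof}

\begin{proposition}\label{prop:noeven}
If $M$ is a closed normalized rank one space, then $T_1M$ has no even compatible form.
\end{proposition}
\begin{proof}
The sectional curvature is at least $1$, so $-\Tr T^2\geq2$ in \eqref{eq:mixed}. Thus $\bRic\geq n-\frac32$ on $\cV$. By \eqref{eq:flip}, the same bound holds on horizontal vectors orthogonal to $\LL(u)$. Since $\bRic(\cH,\cV)=0$, it holds on all $(X,W)$ with $X\perp\LL(u)$. As $n-\frac32>\frac12(n-1)$, the horizontal part $Y$ of a compatible form is nowhere orthogonal to $\LL(u)$.

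If the form is even, the projection of $Y$ to $\LL$ is a nowhere zero section of the bundle $\LL$ over $\RP^{n-1}$. Let $k\in\{1,2,4,8\}$ be its rank, and let $z$ generate $H^1(\RP^{n-1};\Z_2)$. For $k=1$ we have $w_1(\LL)=z$. For $k>1$, the space $\RP^{n-1}$ is the real projectivization of the tautological bundle over $\mathbb{C}\mathrm{P}^{m-1}$, $\mathbb{H}\mathrm{P}^{m-1}$ or $S^8$. These bases have no cohomology in degrees $1,\dots,k-1$, so the projective bundle relation reads $w_k(\LL)=z^k$. In all cases $w_k(\LL)\neq0$, and no such section exists.
\end{proof}

\section{Isometries preserving the canonical form}
\begin{theorem}\label{theo:contact}
Let $M$ and $M'$ be complete, of dimension $n\geq3$, and let $\Phi:T_1M\to T_1M'$ be an isometry with $\theta'=\theta$. Then $\Phi=df\circ\psi_t$ for an isometry $f:M\to M'$, and one of the following holds.
\begin{enumerate}
\item $t=0$.
\item $M$ has constant curvature $1$.
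\item $M$ is a normalized rank one space of nonconstant curvature, and $t=\pi/2$.
\end{enumerate}
\end{theorem}
We keep these assumptions throughout the section.

\subsection{The angles between the two fibrations}
We have $\xi'=\xi$ and $\phi'=\phi$, so $P'\xi=0$ and $P'\phi+\phi P'=\phi$. Together with $P'^2=P'$, this shows that on $\xi^\perp=u^\perp\oplus u^\perp$
$$P'=\begin{bmatrix}\sfa&\sfb\\ \sfb&\sfs\end{bmatrix},\qquad\sfa+\sfs=1,\qquad\sfb\sfs=\sfs\sfb,\qquad\sfb^2=\sfs-\sfs^2,$$
with $\sfa,\sfb,\sfs$ symmetric. We extend these operators to $T_xM$ by zero on $u$. Diagonalizing them, we get an orthonormal basis $e_j$ of $u^\perp$ and angles $t_j$, defined modulo $\pi$, with
$$\sfa e_j=\sin^2t_j\,e_j,\qquad\sfb e_j=\sin t_j\cos t_j\,e_j,\qquad\sfs e_j=\cos^2t_j\,e_j.$$
The numbers $e^{2it_j}$ are the eigenvalues of $2\sfs-1+2i\sfb$ on $u^\perp\otimes\mathbb C$. The vectors
$$v_j=(\sin t_j\,e_j,\cos t_j\,e_j),\qquad\phi v_j=(\cos t_j\,e_j,-\sin t_j\,e_j)$$
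are orthonormal bases of $\cV'$ and $\cH'\cap\xi^\perp$. In the splitting of $T_1M'$ they read $(0,e_j')$ and $(e_j',0)$, for an orthonormal basis $e_j'$ of $u'^\perp$.

The complex coordinates $\zeta'$ and $\zeta$ of Lemma~\ref{lem:complex} are thus related by the complex linear map $e_j'\mapsto e^{-it_j}e_j$. The left-hand sides of \eqref{eq:bilinear} and \eqref{eq:trilinear} are the same for the two structures. A complex multilinear form is determined by its real part, and also by its imaginary part. Therefore
\begin{equation}\label{eq:phases}
\begin{gathered}
\ip{\hat R'_{u'}e_j'}{e_k'}=e^{-i(t_j+t_k)}\ip{\hat R_ue_j}{e_k},\\
R'(u',e_j',e_k',e_l')=e^{-i(t_j+t_k+t_l)}R(u,e_j,e_k,e_l).
\end{gathered}
\end{equation}
The curvature components are real. So in each line both sides vanish, unless the sum of the angles lies in $\pi\Z$.

\begin{lemma}\label{lem:angles}
The angles and their multiplicities are constant on $N$.
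\end{lemma}
\begin{proof}
Near each point of an open dense set we can choose $t_j$ and $e_j$ smoothly. The unit vector $w_j=(0,e_j)=\cos t_j\,v_j-\sin t_j\,\phi v_j$ is an eigenvector of $PP'P$ with eigenvalue $\cos^2t_j$. Let $E$ be a tangent vector with projections $X$ to $M$ and $X'$ to $M'$. From $\bnabla_EP=[\rA_E,P]$ and its primed version,
\begin{align*}
E(\cos^2t_j)&=2\ip{\rA_Ew_j}{P'w_j}+2\ip{\rA'_EP'w_j}{(1-P')w_j}\\
&=\tfrac12\sin2t_j\,\bigl\{R(u,e_j,X,e_j)-R'(u',e_j',X',e_j')\bigr\}.
\end{align*}

Suppose $dt_j\neq0$ on a nonempty open set, and shrink it so that $\sin2t_j\neq0$. For $E=\xi$, both curvature terms equal $-1$ by the first line of \eqref{eq:phases}. So the expression is nonzero for some $E\perp\xi$. By the second line of \eqref{eq:phases}, at each point there is an $l$ with $2t_j+t_l\in\pi\Z$. These are finitely many closed conditions, so one of them holds on a smaller nonempty open set. There $dt_l=-2dt_j$.

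Repeating the argument, we find an open set on which $(-2)^mdt_j$ occurs among $dt_1,\dots,dt_{n-1}$ for each $m=0,\dots,n-1$. This is impossible. Hence the characteristic polynomial of $2\sfs-1+2i\sfb$ has zero derivative on a dense set, and is constant.
\end{proof}

Let $\cE_t(u)\subset u^\perp$ be the span of the $e_j$ with $t_j\equiv t$ modulo $\pi$. By the lemma, these spaces form smooth bundles.

\begin{lemma}\label{lem:even}
The operators $\sfa,\sfb,\sfs$ take the same value at $u$ and $-u$. For $X\in T_xM$ and $W\perp u$,
\begin{equation}\label{eq:parallel}
\nabla_X\sfa=\nabla_X\sfb=\nabla_X\sfs=0,\qquad\partial_W\sfa+[R(u,W),\sfa]=0,\qquad\sfa\hat R_u=0.
\end{equation}
\end{lemma}
\begin{proof}
The squared length of the $\cV'$-part of the velocity,
$$\ip{\sfa X}{X}+2\ip{\sfb W}{X}+\ip{\sfs W}{W},$$
is constant along every geodesic of $N$. Differentiate it using \eqref{eq:geod}. The terms of degree $0$, $1$ and $2$ in $X$ give
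\begin{gather}
\ip{(\partial_W\sfs)W}{W}=0,\label{eq:K0}\\
\ip{(\nabla_X\sfs)W}{W}+2\ip{(\partial_W\sfb)W+R(u,W)\sfb W}{X}=0,\label{eq:K1}\\
2\ip{(\nabla_X\sfb)W}{X}+\ip{(\partial_W\sfa+[R(u,W),\sfa])X}{X}=0.\label{eq:K2}
\end{gather}

Let $w$ be a local section of $\cE_t$ on a fiber, and let $D$ be the Levi-Civita connection of the fiber. Since the eigenvalues of $\sfs$ are constant, $\ip{(\nabla_E\sfs)w}{w}=0$ for all $E$. Polarizing \eqref{eq:K0} then gives $(D_w\sfs)w=0$. Hence $D_ww$ lies in the eigenspace $\cE_t+\cE_{-t}$ of $\sfs$.

If $t\not\equiv-t$, take $W=w$ and $X\in\cE_{-t}$ in \eqref{eq:K1}. The first term vanishes, and $R(u,w,w,X)=0$ by \eqref{eq:phases}. So $(D_w\sfb)w\perp\cE_{-t}$. As $\sfb$ has different eigenvalues on $\cE_t$ and $\cE_{-t}$, this means $D_ww\perp\cE_{-t}$.

In all cases $D_ww\in\cE_t$. Thus a great circle tangent to $\cE_t$ at one point is tangent to it everywhere. Following such circles for time $\pi$ gives $\cE_t(-u)=\cE_t(u)$, which is the first claim.

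Now replace $u$ by $-u$ in \eqref{eq:K1} and \eqref{eq:K2}, keeping $X$ and $W$. In each equation the first term is unchanged and the second changes sign, so they vanish separately. This gives $\nabla_X\sfs=0$, hence $\nabla_X\sfa=0$, and also the equation for $\partial_W\sfa$. The tensor $\ip{(\nabla_X\sfb)W}{Y}$ is skew in $X,Y$ and symmetric in $W,Y$, so it vanishes. Finally, apply the equation for $\partial_W\sfa$ to $u$. Since $(\partial_W\sfa)u=-\sfa W$, we get $\sfa(R_uW-W)=0$.
\end{proof}

\subsection{The curvature of the base}
\begin{proof}[Proof of Theorem~\ref{theo:contact}]
If $\cE_0=u^\perp$, then $\cV'=\cV$ and Lemma~\ref{lem:fiber} applies.

If $\cE_0=0$, then $\sfa$ is invertible on $u^\perp$, so $\hat R_u=0$ and $M$ has constant curvature $1$. Its restricted holonomy group is $\mathrm{SO}(n)$. By \eqref{eq:parallel}, $\sfs$ and $\sfb$ commute with the stabilizer of $u$, so they are scalar on $u^\perp$. There is a single angle $t$, and $\cV'=d\psi_t\cV$ by Lemma~\ref{lem:flow}. We apply Lemma~\ref{lem:fiber} to $\Phi\circ\psi_t$.

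Assume now $0\neq\cE_0\neq u^\perp$. Let $\Pi$ be the orthogonal projection to $\LL=\ker\sfa=\R u\oplus\cE_0$. It is a polynomial in $\sfa$ with constant coefficients, so \eqref{eq:parallel} gives
\begin{equation}\label{eq:Pi}
\nabla_X\Pi=0,\qquad\partial_W\Pi=-[R(u,W),\Pi],\qquad\hat R_u(1-\Pi)=0.
\end{equation}
In particular $\hat R_u$ preserves $\cE_0$. Take a unit vector $e\in\cE_0$ with $\hat R_ue=\mu e$, and set $T=R(u,e)$. We will show that $\sfb=0$ and $\mu=3$.

The vector $E=(0,e)$ lies in $\cV\cap\cV'$. Thus $\bnabla_EP'=0$, which by \eqref{eq:LC} gives
\begin{equation}\label{eq:common}
\partial_e\sfa+\tfrac12[T,\sfa]=0,\qquad\partial_e\sfb+\tfrac12T\sfb=0\ \text{ on }u^\perp.
\end{equation}
Comparing with \eqref{eq:parallel}, we see that $T$ commutes with $\sfa$, so it preserves $\LL^\perp$. The fibers of both fibrations are totally geodesic of curvature $1$. So $\bar R(\cdot,E)E$ is the identity on $(\cV+\cV')\cap E^\perp$. This space contains $(y,0)$ for all $y\in\LL^\perp$. By \eqref{eq:mixed},
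\begin{equation}\label{eq:T2}
T^2=-4\quad\text{on }\LL^\perp.
\end{equation}

The circle $\gamma(s)=\cos s\,u+\sin s\,e$ stays tangent to $\cE_0$, and $R(\gamma,\dot\gamma)=T$. For $y\perp u,e$, integrate the second equation of \eqref{eq:common} along $\gamma$. Since $\sfb(u)y\in\LL^\perp$, we get
$$\sfb(-u)y=e^{-\pi T/2}\sfb(u)y=-\sfb(u)y.$$
By Lemma~\ref{lem:even}, $\sfb=0$. So the only angles are $0$ and $\pi/2$.

Define an operator $J$ on $\LL^\perp$ by $Jw=(\partial_w\Pi)e$. By \eqref{eq:Pi}, $\ip{Jw}{y}=-R(u,w,e,y)$ for $w,y\in\LL^\perp$. The Bianchi identity then gives $T=J^{\mathsf T}-J$ on $\LL^\perp$. Differentiate $\hat R_u(1-\Pi)=0$ in the direction $w$, apply it to $y$, and take the inner product with $e$. We obtain
$$R(y,w,u,e)+R(y,u,w,e)-\mu\ip{y}{Jw}=0,$$
that is, $T-J-\mu J^{\mathsf T}=0$. Hence $(1-\mu)J^{\mathsf T}=2J$. By \eqref{eq:T2} the skew part of $J$ is nonzero, so taking skew parts gives $\mu=3$.

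Thus $R_u$ equals $4$ on $\cE_0$ and $1$ on $\LL^\perp$. Since $\nabla_X\Pi=0$, the tensor $\nabla_XR$ has vanishing Jacobi operators, so $\nabla R=0$. The sectional curvature of $M$ has minimum $1$ and maximum $4$. By Cartan's classification, $M$ is a normalized rank one space of nonconstant curvature. By \eqref{eq:flip}, $\cV'=d\psi_{-\pi/2}\cV$, and we apply Lemma~\ref{lem:fiber} to $\Phi\circ\psi_{-\pi/2}$.
\end{proof}

\section{Rigidity of the unit tangent bundle}
\subsection{The even case}
\begin{definition}\label{def:exc}
A closed Riemannian manifold $M$ is \emph{exceptional} if it has all of the following properties.
\begin{enumerate}
\item Either $n=6$, or $n\in\{4,8\}$ and $\chi(M)=0$.
\item $M$ has an isometric involution without fixed points.
\item $M$ is neither aspherical nor a normalized rank one space.
\end{enumerate}
\end{definition}

We will use the following theorem of Adams \cite[Theorem 7.4]{Adams}. If $\epsilon$ is the tautological line bundle on $\RP^m$, then $\epsilon-1$ has order $2^{\varphi(m)}$ in $\widetilde{KO}(\RP^m)$. Here $\varphi(m)$ counts the integers $0<s\leq m$ with $s\equiv0,1,2,4$ modulo $8$.

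\begin{proposition}\label{prop:evencase}
Let $M$ and $M'$ be closed, of dimension $n\geq3$. If an isometry $T_1M\to T_1M'$ satisfies $\sigma^*\theta'=\theta'$ and $\sigma'^*\theta=\theta$, then $M$ is exceptional.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:noeven}, neither manifold is a normalized rank one space. Theorem~\ref{theo:contact}, applied to $\sigma'$ and to $\sigma$, gives $\sigma'=d\iota$ and $\sigma=d\iota'$ for isometric involutions $\iota$ of $M$ and $\iota'$ of $M'$.

\emph{Step 1: $\iota$ has no fixed point.} Suppose $\iota(x)=x$. Since $\sigma'$ has no fixed point, $d\iota_x=-1$. So the fixed points of $\iota$ are isolated, and the fibers over them are the components of the set where $\sigma=\sigma'$. The same holds for $\iota'$. Therefore the fiber $S$ over $x$ is a fiber of both fibrations. Along $S$ we have $\cH=\cH'$, and $d\sigma'=-d\sigma$ on $\cH$.

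For a unit vector $w$ tangent to $S$ at $u$, let $T=R(u,w)$ act on $\cH$, and let $T'$ be the corresponding operator for $M'$. By \eqref{eq:mixed}, $T^2=T'^2$. By \eqref{eq:LC}, the parallel transport of $\cH$ along the half great circle in the direction $w$ is
$$d\sigma\circ e^{-\pi T/2}=d\sigma'\circ e^{-\pi T'/2}.$$
Hence $e^{-\pi T/2}=-e^{-\pi T'/2}$. The symmetric parts give $\cosh(\pi T/2)=0$, so all eigenvalues of $T$ are odd multiples of $i$. The skew parts then give $T'=-T$.

Thus $\rA'=-\rA$ along $S$. O'Neill's formula \cite{ONeill} expresses the curvature of the base as $\bar R$ plus terms quadratic in $\rA$. So the curvature tensors of $M$ and $M'$ agree on $\cH$ along $S$. The horizontal lift $Y$ along $S$ of a fixed tangent vector of $M'$ satisfies $\bnabla_{(0,w)}Y=\frac12T'Y$, that is, $\partial_wY=-TY$. The curvature tensor of $M'$ is constant on such lifts, so $e^{-sT}$ preserves $R_x$ for all $s$.

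This holds for all $u$ and $w$. By Cartan's construction, $R_x$ is then the curvature tensor of a symmetric space. If its rank is at least two, or its curvature is constant, some $R(u,w)$ has the eigenvalue $0$. Otherwise it has totally geodesic surfaces of curvatures $\kappa$ and $4\kappa$, which give eigenvalues $i\kappa$ and $4i\kappa$. In each case some eigenvalue is not an odd multiple of $i$, a contradiction.

\emph{Step 2: $n\in\{4,6,8\}$.} A unit vector in $\cV\cap\cV'$ at $q\in N$ would give a geodesic that reaches both $\sigma(q)$ and $\sigma'(q)$ at time $\pi$. Then $\iota$ would fix $\pi(q)$. So $\cV\cap\cV'=0$ everywhere, and $\lambda=\cH\cap\cH'$ is a line bundle. The orthogonal projections and $\phi'$ give isomorphisms
$$\cH\cong\cV'\oplus\lambda,\qquad\cH'\cong\cV\oplus\lambda,\qquad\cH'\cong\cV'\oplus\R\xi'.$$
They commute with $d\sigma$, since $\sigma$ preserves $\cV$, $\cV'$ and $\theta'$. Restrict them to a fiber of $\pi$ and divide by $\sigma$. On $\RP^{n-1}$, the bundles $\cH$ and $\R\xi'$ become trivial and $\cV$ becomes the tangent bundle. So $T\RP^{n-1}\oplus\lambda\oplus\lambda$ is trivial.

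Since $T\RP^{n-1}\oplus\R\cong n\epsilon$, the number $2^{\varphi(n-1)}$ divides $n$ if $\lambda$ is trivial on $\RP^{n-1}$, and divides $n+2$ if $\lambda\cong\epsilon$. For $n=3,\dots,9$ this number is $4,4,8,8,8,8,16$, and it exceeds $n+2$ for all $n\geq9$. So either $n=6$, or $n\in\{4,8\}$ and $\lambda$ is trivial on $\RP^{n-1}$.

\emph{Step 3: the topology of $M$.} Let $n\in\{4,8\}$. As $\pi_1N=\pi_1M$, there is a finite oriented cover $\hat M$ of $M$ such that $\lambda$ has a unit section over $T_1\hat M$. Since $\lambda\subset\cH$, this section is a map $\nu:T_1\hat M\to T_1\hat M$ covering the identity. By Step 2, $\nu(-u)=\nu(u)$, so its degree $k$ on the fibers is even. Naturality of the Euler class gives $\chi(\hat M)=k\chi(\hat M)$. Hence $\chi(M)=0$.

Finally, in all three dimensions, the universal cover of $N$ is $T_1\tilde M=T_1\tilde M'$. The antipodal map of $T_1\tilde M'$ lifts $\sigma'$. So it covers an involution of $\tilde M$ that lifts $\iota$, and this involution has no fixed point. A contractible manifold has no such involution, so $M$ is not aspherical.
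\end{proof}

\subsection{The main theorem}
\begin{theorem}\label{theo:main}
Let $M$ and $M'$ be closed connected Riemannian manifolds of dimension $n\geq3$. Assume $M$ is not exceptional, which is automatic if $n\neq4,6,8$. Then the isometries $T_1M\to T_1M'$ are exactly the maps
$$df\circ L\circ\psi_t,$$
where $f:M\to M'$ is an isometry, $L$ is a parallel field of orthogonal operators on $M$, and
\begin{enumerate}
\item $t$ is arbitrary if $M$ has constant curvature $1$;
\item $t\in\{0,\pi/2\}$ if $M$ is a normalized rank one space of nonconstant curvature;
\item $t=0$ otherwise.
\end{enumerate}
In particular, $T_1M$ and $T_1M'$ are isometric if and only if $M$ and $M'$ are. Moreover, $T_1M$ has an isometry that does not preserve the fibers if and only if $M$ is a normalized rank one space.
\end{theorem}
\begin{proof}
The listed maps are isometries by Lemmas~\ref{lem:fiber} and~\ref{lem:flow}, and $\psi_{\pi/2}$ does not preserve the fibers by \eqref{eq:flip}.

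Conversely, let $\Phi$ be an isometry. Apply Theorem~\ref{theo:forms} to $\theta'$ on $T_1M$ and to $\theta$ on $T_1M'$. By Proposition~\ref{prop:evencase}, the even alternative cannot hold in both cases. So there is a parallel orthogonal field $L'$ on $M'$, or $L$ on $M$, such that $L'\circ\Phi$, or $\Phi\circ L^{-1}$, preserves the canonical forms. By Theorem~\ref{theo:contact},
$$\Phi=L'^{-1}\circ df\circ\psi_t\qquad\text{or}\qquad\Phi=df\circ\psi_t\circ L,$$
with $t$ as in the statement. The first map has the required form, and so does the second if $t=0$.

In the remaining case $M$ is a normalized rank one space, and $L$ commutes with its holonomy algebra. Hence $L=\pm1$, or $M$ is locally $\mathbb{C}\mathrm{P}^m$ and $L$ is locally multiplication by a unit complex number. For constant curvature we use $\psi_t\circ\sigma=\sigma\circ\psi_{-t}$. Otherwise, $L$ preserves every line $\LL(u)$, hence the distribution \eqref{eq:flip}. So $\psi_{\pi/2}\circ L\circ\psi_{-\pi/2}$ preserves the fibers, and Lemma~\ref{lem:fiber} completes the proof.
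\end{proof}

\section{Application to natural metrics and projective spaces}
The natural metrics on $TM$ considered in \cite{Nguyen} depend on two functions $\alpha>0$ and $\beta\geq0$. At a point $(x,v)$ they are given by
$$|(X,W)|^2=|X|^2+\alpha(|v|^2)|W|^2+\beta(|v|^2)\ip{v}{W}^2.$$
The choice $\alpha(t)=\beta(t)=(1+t)^{-1}$ is the Cheeger--Gromoll metric.

\begin{corollary}
Fix $\alpha$, $\beta$ and $\rho>0$. Let $M$ and $M'$ be closed and connected, of dimension $n\geq3$, $n\neq4,6,8$. If their tangent sphere bundles of radius $\rho$ are isometric for the induced natural metrics, then $M$ and $M'$ are isometric.
\end{corollary}
\begin{proof}
Let $r=\rho\sqrt{\alpha(\rho^2)}$. On the sphere bundle we have $W\perp v$. So its metric is $r^2$ times the Sasaki metric of the unit tangent bundle of $(M,r^{-2}g)$, where $g$ is the metric of $M$. We apply Theorem~\ref{theo:main}.
\end{proof}

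\begin{example}
For $\mathbb K=\mathbb C$ or $\mathbb H$, the isometry $\psi_{\pi/2}$ of $T_1\mathbb K\mathrm P^m$ is easily seen in the horizontal bundle picture of \cite{Nguyen}. The unit horizontal bundle of the Hopf submersion consists of the orthonormal pairs $(x,u)$ in $\mathbb K^{m+1}$. A tangent vector to it has the form
$$(xc+ua+p,\ -x\bar a+ub+q),$$
with $a\in\mathbb K$, $b$ and $c$ imaginary, and $p,q$ orthogonal to $x$ and $u$ over $\mathbb K$. Subtract the vector $(xc,uc)$, which projects to zero, and apply the connection map. We find that the image in $T_1\mathbb K\mathrm P^m$ has squared length
$$|a|^2+|b-c|^2+|p|^2+|q|^2.$$
This is invariant under $(x,u)\mapsto(u,-x)$, which lifts $\psi_{\pi/2}$. By Theorem~\ref{theo:main}, for $m\geq2$ the fiber-preserving isometries of $T_1\mathbb K\mathrm P^m$ form a subgroup of index two in its isometry group. The same holds for $\mathbb O\mathrm P^2$.
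\end{example}

\section{Discussion}
Theorem~\ref{theo:main} leaves open the exceptional manifolds of dimensions $4$, $6$ and $8$. We know no counterexample among them. By the proofs above, any isometry not of the stated form would give two fibrations with $\cV\cap\cV'=0$ everywhere, each with a canonical form that is even for the other. This does happen in dimension two. The unit tangent bundle of a rectangular flat torus with a side of length $2\pi$ is a product of three circles, and two of them can be exchanged.

We used compactness in Proposition~\ref{prop:spectrum} to recover the canonical form, while Theorem~\ref{theo:contact} does not need it. It would be interesting to know whether the classification extends to complete noncompact manifolds.

\end{document}
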